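# Universal Compressive Classification: Diversity Limits of Nonlinear Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reboredo, Renna, Calderbank and Rodrigues derived diversity orders for classifying low-rank Gaussian classes in $\mathbb R^N$ from $M$ random linear measurements. We determine how far these orders can be improved by any power-limited measurement map, linear or not, that is chosen without knowledge of the classes and is followed by Gaussian noise. The orders that can be guaranteed simultaneously over all rank patterns are given exactly by sums of consecutive terms of one nonincreasing sequence with total at most $M$. Consequently, for zero-mean classes and $3\le M\le N$, the known orders can be matched with $M-1$ nonlinear measurements and no fewer. With arbitrary means, no measurement can be saved. If the known orders need not be matched, one discontinuous measurement removes the error floor for any two classes with distinct supports.

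## I. Introduction

Much of the appeal of compressed sensing lies in its universality: the sensor can be built before the signal model is known. Reboredo, Renna, Calderbank and Rodrigues [1] quantified what such a sensor, an $M\times N$ Gaussian matrix, delivers for the classification of a Gaussian mixture model (GMM). They computed the low-noise decay exponent, or diversity order, of the Bhattacharyya bound on the misclassification probability. For zero-mean classes it vanishes until $M$ exceeds the smaller class rank, and it saturates when $M$ reaches the rank of the sum of the covariances. We ask which of these limits are due to the matrix and which are the price of universality.

Later work improves on [1] with matrices designed for known classes [2], [3], or lets the number of classes grow [4]. These works treat linear measurements. For reconstruction, Wu and Verdú [5] showed that Gaussian matrices have the same phase transition as optimal nonlinear encoders for i.i.d. discrete-continuous sources. An encoder that does not know the subspaces also appears in the vector-in-subspace problem [6], which concerns orthogonal subspaces, constant error and growing dimension. We know of no earlier converse for the diversity order of nonlinear universal measurements.

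Our main contribution is the exact set of diversity orders that a universal scheme can guarantee as a function of the class ranks, both for zero-mean classes and for arbitrary means. In this sense every scheme is dominated by one that takes random projections and spends its $M$ outputs on describing them with decreasing precision. A Gaussian matrix corresponds to one such allocation, and for arbitrary means and $2\le M\le N$ that allocation is Pareto optimal.

The construction uses digit interleaving, which goes back to Shannon [7], with guard gaps in the manner of Taherzadeh and Khandani [8]. The converse is the main work. It applies the argument behind Han's inequality [9] to random hyperplanes, and combines it with a lower bound on the overlap of two random subspaces observed through an arbitrary channel. The proof of that bound borrows Wolff's two-ends reduction [10] and the energy method for projections [11].

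Vectors and matrices are set in boldface, $\log$ is the natural logarithm, $[x]^+=\max(x,0)$, and $\mathcal H_K=1+\frac12+\dots+\frac1K$. The theorems are proved in the Appendices.

## II. The Universal Compressive Classification Problem

The signal $\mathbf x\in\mathbb R^N$, $N\ge2$, belongs to class $i$ with probability $P_i>0$ and then has law $\mathcal N(\boldsymbol\mu_i,\boldsymbol\Sigma_i)$. We observe

$$\mathbf y=f_\sigma(\mathbf x)+\mathbf n,\qquad \mathbf n\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_M).\tag{1}$$

A *universal scheme with $M$ measurements* is a family of random measurable maps $f_\sigma:\mathbb R^N\to\mathbb R^M$, $0<\sigma<1$. The maps are drawn independently of the class, signal and noise, from a law that does not depend on the GMM. The only constraint is on power:

$$\sup_\sigma\ \sup_{\|\mathbf x\|\le R}\mathbb E\|f_\sigma(\mathbf x)\|^2<\infty\quad\text{for every }R.\tag{2}$$

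The model of [1] is $f_\sigma(\mathbf x)=\boldsymbol\Phi\mathbf x$ with $\boldsymbol\Phi$ Gaussian.

The Maximum-A-Posteriori (MAP) classifier knows the GMM, $\sigma$ and $f_\sigma$. Let $P_{err}$ be its true error probability given $f_\sigma$. A scheme *attains diversity order $d$* on a source if

$$\lim_{\sigma\to0}\Pr\{P_{err}>\sigma^{2d'}\}=0\quad\text{for every }d'<d.\tag{3}$$

This condition is implied by the corresponding decay almost surely or on average over $f_\sigma$, so our converses cover both readings. Our constructions work almost surely for each source, as in [1].

For two classes, write $r_i=\operatorname{rank}\boldsymbol\Sigma_i$, ordered so that $r_1\le r_2$, and $r_{12}=\operatorname{rank}(\boldsymbol\Sigma_1+\boldsymbol\Sigma_2)$. These are the ranks before measurement. If the supports $\boldsymbol\mu_i+\operatorname{im}\boldsymbol\Sigma_i$ coincide, the two laws are mutually absolutely continuous and every scheme has an error floor. If the supports are distinct and meet, we call $\tau=(r_1,r_2,r_{12})$ the *type* of the source. The possible types form the set

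$$\mathcal T=\{\tau:\ 0\le r_1\le r_2\le r_{12}\le\min(N,r_1+r_2),\ r_1<r_{12}\}.$$

The subset $\mathcal T_0$ defined by $r_{12}<r_1+r_2$ consists of the types whose supports share a line.

For $\tau\in\mathcal T$, Theorems 1–3 of [1] give a Gaussian matrix the diversity order

$$d_B(M,\tau)=\tfrac14\big(2\min(M,r_{12})-\min(M,r_1)-\min(M,r_2)\big).\tag{4}$$

The Bhattacharyya bound can be loose for unequal ranks. The same matrix in fact attains (see Appendix A)

$$d_G(M,\tau)=\tfrac12[\min(M,r_{12})-r_1]^+\ \ge\ d_B(M,\tau).\tag{5}$$

Our results are expressed through *profiles*. A profile of length $K$ is a real sequence with

$$b_1\ge b_2\ge\dots\ge b_K\ge0,\qquad b_1+\dots+b_K\le M.\tag{6}$$

In the construction, the $t$-th random projection is conveyed with precision about $\sigma^{b_t}$.

## III. The Case of Two Classes

### A. Zero-Mean Classes

**Theorem 1.** *Let $d:\mathcal T_0\to[0,\infty)$. The following are equivalent.*

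- *Some universal scheme with $M$ measurements attains $d(\tau)$ on every zero-mean source of type $\tau$, for all $\tau\in\mathcal T_0$.*
- *Some profile of length $N-1$ satisfies*

$$d(\tau)\le\frac12\sum_{t=r_1}^{r_{12}-1}b_t\quad\text{for all }\tau\in\mathcal T_0.\tag{7}$$

*The scheme can be taken bounded and independent of $\sigma$, and such that it attains infinite diversity order on the zero-mean sources with type in $\mathcal T\setminus\mathcal T_0$.*

The first consequence measures how far (4) can be improved on all sources at once.

**Corollary 1.** *Let $3\le M_0\le N$. A universal scheme with $M$ measurements can attain $d_B(M_0,\tau)$ on all zero-mean sources of all types $\tau\in\mathcal T$ if and only if $M\ge M_0-1$.*

*Proof.* The type $(M_0-1,M_0-1,M_0)$ lies in $\mathcal T_0$ and has $d_B=1/2$. So (7) forces $b_{M_0-1}\ge1$, and (6) gives $M\ge M_0-1$. Conversely, for the profile of $M_0-1$ ones followed by zeros, the right side of (7) equals $d_G(M_0,\tau)$. ∎

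The second consequence gives the best order for each type separately, and the cost of not knowing the type.

**Corollary 2.** *The largest order that a universal scheme can guarantee on the zero-mean sources of one type $\tau\in\mathcal T_0$ is*

$$d^*(\tau)=\frac M2\cdot\frac{r_{12}-r_1}{r_{12}-1}.\tag{8}$$

*The largest $\alpha$ for which one scheme guarantees $\alpha d^*(\tau)$ for all $\tau\in\mathcal T_0$ is $1/\mathcal H_{N-1}$.*

*Proof.* The terms in (7) are the smallest $r_{12}-r_1$ among the first $r_{12}-1$ terms of the profile. Their average is therefore at most $M/(r_{12}-1)$. Equality holds when the first $r_{12}-1$ terms all have this value.

For the second claim, the type $(t,t+1,t+1)$ requires $b_t\ge\alpha M/t$, so $\alpha\mathcal H_{N-1}\le1$. The profile $b_t=M/(t\mathcal H_{N-1})$ attains this bound, since $t\le r_{12}-1$ throughout the sum in (7). ∎

These results separate two kinds of limitation.

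- The error floor and the saturation in [1] are not inherent to universality. The orders in Corollary 2 are positive at $M=1$ and grow linearly in $M$.
- The number of measurements needed for (4) is inherent, up to one. The saving comes from discarding the amplitude of $\mathbf x$, which has no bearing on membership in a linear subspace.

### B. Nonzero-Mean Classes

With arbitrary means the amplitude matters, and the indices shift by one.

**Theorem 2.** *Let $d:\mathcal T\to[0,\infty)$. The following are equivalent.*

- *Some universal scheme with $M$ measurements attains $d(\tau)$ on every source of type $\tau$, with arbitrary means, for all $\tau\in\mathcal T$.*
- *Some profile of length $N$ satisfies*

$$d(\tau)\le\frac12\sum_{t=r_1+1}^{r_{12}}b_t\quad\text{for all }\tau\in\mathcal T.\tag{9}$$

*The scheme can be taken bounded and independent of $\sigma$, and such that it attains infinite diversity order whenever the supports are disjoint.*

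The proof of Corollary 2 carries over, with $r_{12}$ in the denominator of (8) and $\alpha=1/\mathcal H_N$. The Gaussian matrix now lies on the boundary of the attainable set.

**Corollary 3.** *Let $2\le M\le N$. Suppose that a universal scheme with at most $M$ measurements attains order $1/2$, the value in (4), on all sources of the single type $(M-1,M-1,M)$ with arbitrary means. Then it uses exactly $M$ measurements, and there is no type $\tau\in\mathcal T$ on which it guarantees more than $d_G(M,\tau)$.*

*Proof.* Inequality (9) gives $b_M\ge1$. By (6), the profile consists of $M$ ones followed by zeros. The right side of (9) is then $d_G(M,\tau)$. ∎

In particular, such a scheme guarantees no positive order on any type with $r_1\ge M$. Matching [1] on one type thus forces the threshold found in [1] on the others.

## IV. The Case of Multiple Classes

For a fixed number $L\ge3$ of classes, let $p_i$ be the density of $\mathbf y$ in class $i$. Since $P_{err}=\int(\sum_iP_ip_i-\max_iP_ip_i)$,

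$$\max_{i<j}\int\min(P_ip_i,P_jp_j)\ \le\ P_{err}\ \le\ \sum_{i<j}\int\min(P_ip_i,P_jp_j).$$

Hence a scheme attains order $d$ on the mixture exactly when it does so on every pair of classes. The schemes of Theorems 1 and 2 do not depend on the pair, so they apply unchanged and attain the smallest of their pairwise orders.

## V. Numerical Results

The table evaluates the formulas for the first experiment of [1], which has zero means, $N=6$ and $\tau=(2,3,4)$.

| $M$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Order (4) from [1] | 0 | 0 | 0.25 | 0.75 | 0.75 | 0.75 |
| Gaussian matrix, (5) | 0 | 0 | 0.50 | 1 | 1 | 1 |
| Harmonic profile, $25M/137$ | 0.18 | 0.36 | 0.55 | 0.73 | 0.91 | 1.09 |
| Optimum for this type, $M/3$ | 0.33 | 0.67 | 1 | 1.33 | 1.67 | 2 |

## VI. Conclusion

We have determined the diversity orders that universal measurements can guarantee for a GMM. The orders in [1] can be exceeded on selected rank patterns. For $3\le M\le N$, keeping all of them allows a saving of one measurement for zero-mean classes and none for arbitrary means.

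The converse needs no regularity of the measurement map. The construction is discontinuous and relies on the noise being added after measurement, as in (1). We have not determined the optimal measurement gain, or the orders attainable by maps with a bounded Lipschitz constant.

## Appendix A: Achievability

In this appendix, constants may depend on the source and the projections, but not on $\sigma$.

**Lemma 1.** *Let $F_1,F_2$ be affine subspaces of a $K$-dimensional affine subspace $F_0\subseteq\mathbb R^N$. Let $\mathbf x$ have density at most $Ce^{-c\|\mathbf x\|^2}$ on $F_2$, and let $\mathbf g_1,\dots,\mathbf g_K$ be independent standard Gaussian vectors. For $0<\Delta_1\le\dots\le\Delta_K\le\infty$, put*

$$S=\{\mathbf v\in F_2:\ \text{some }\mathbf v'\in F_1\text{ has }|\mathbf g_t^\top(\mathbf v-\mathbf v')|\le\Delta_t\text{ for all }t\}.$$

*For almost every $(\mathbf g_t)$ the following hold.*

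*(a) If $F_1\cap F_2=\emptyset$, then $S$ is empty once $\Delta_K$ is small enough.*

*(b) If $F_1$ meets $F_2$, $\dim F_1=m$, and their affine hull has dimension $m'$, then $\Pr\{\mathbf x\in S\}\le C'\prod_{t=m+1}^{m'}\min(1,\Delta_t)$.*

*Proof.* (a) The functions $z_t=\mathbf g_t^\top\mathbf v$ are almost surely coordinates on $F_0$, and disjoint affine subspaces are at positive distance.

(b) Almost surely $z_1,\dots,z_{m'}$ are coordinates on the hull and $z_1,\dots,z_m$ are coordinates on $F_1$. Within the hull, $F_1$ is therefore the zero set of residuals

$$e_t=z_t-\ell_t(z_1,\dots,z_m),\qquad m<t\le m',$$

with $\ell_t$ affine. Since the $\Delta_t$ are nondecreasing, $|e_t|\le C\Delta_t$ on $S$.

The map $(e_t)$ sends $F_2$ onto $\mathbb R^{m'-m}$, because $F_2$ meets $F_1$ and together they span the hull. Every subvector of $(e_t(\mathbf x))$ thus has a bounded density. Apply this to the coordinates with $\Delta_t<1$. ∎

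We discard the events that $\|\mathbf x\|>\log(1/\sigma)$ or that some noise coordinate exceeds $\sigma\log(1/\sigma)$ in magnitude. Their probabilities decay faster than any power of $\sigma$.

In each case below, the observation then yields an interval containing each projection. The classifier declares class 1 exactly when some point of $F_1$ has all its projections in these intervals. It makes no error under class 1. Under class 2 it errs only on $S$, provided that $\Delta_t$ bounds the length of the $t$-th interval. The MAP classifier does at least as well.

**Proof of (5).** Take $F_0=\mathbb R^N$, let $F_i$ be the supports, and use the rows of $\boldsymbol\Phi$ as the first projections. Apply Lemma 1(b) with $\Delta_t=2\sigma\log(1/\sigma)$ for $t\le M$ and $\Delta_t=\infty$ otherwise.

**Construction for Theorem 2.** Again let $K=N$ and let $F_i$ be the supports. By increasing $b_1$, assume $\sum b_t=M$. Let stream $t$ be the binary expansion of $\frac12+\frac1\pi\arctan(\mathbf g_t^\top\mathbf x)$.

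Merge the streams into one sequence by a fixed schedule. Positions that are perfect squares serve the streams cyclically. The other positions serve stream $t$ with asymptotic frequency $b_t/M$. Deal the merged sequence cyclically to the $M$ outputs. An output that receives the bits $a_1,a_2,\dots$ takes the value

$$\sum_{k\ge1}a_k(u_k-u_{k+1}),\qquad u_k=2^{-k}/k.$$

This map is bounded and does not depend on $\sigma$.

Two sequences that first differ at position $k$ have values at least $u_k-2u_{k+1}=2^{-k}/(k(k+1))$ apart. Each noisy output therefore determines its first $(1-o(1))\log_2(1/\sigma)$ bits. The number of leading bits recovered from stream $t$ is at least $(b_t-o(1))\log_2(1/\sigma)$, and also at least $c\sqrt{\log(1/\sigma)}$.

Inverting the arctangent enlarges the resulting intervals by a factor $O(\log^2(1/\sigma))$. So there is a function $\Delta(\sigma)\to0$ such that, for any $\zeta>0$ and small $\sigma$, we may take

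$$\Delta_t=\min\{\sigma^{b_t-\zeta},\Delta(\sigma)\}.$$

Lemma 1(b) with $m=r_1$ and $m'=r_{12}$ gives (9). Lemma 1(a) gives infinite order for disjoint supports.

**Construction for Theorem 1.** Let $j$ be the first index maximizing $|x_j|$. Apply the preceding construction with $K=N-1$ to $\bar{\mathbf x}=\mathbf x/x_j$, and prefix the merged sequence with a fixed-length header for $j$. A separate header encodes $\mathbf x=\mathbf 0$, for which we declare class 1.

Given $j$, take $F_0=\{x_j=1\}$ and $F_i=F_0\cap\operatorname{im}\boldsymbol\Sigma_i$. If either $F_i$ is empty, this header causes no errors. Otherwise, under class 2 and on the event that the header is $j$, the vector $\bar{\mathbf x}$ is bounded. Its density on $F_2$ is at most $C\int|s|^{r_2-1}e^{-cs^2}ds<\infty$, because $\|\bar{\mathbf x}\|\ge1$. Lemma 1 therefore applies.

If $F_1$ meets $F_2$, then $m=r_1-1$ and $m'=r_{12}-1$, which gives (7). Otherwise part (a) applies. The latter holds for every $j$ when $r_{12}=r_1+r_2$. Summing over $j$ completes the proof. ∎

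## Appendix B: The Overlap of Two Random Subspaces

Let $E$ be a Euclidean space of dimension $n\ge2$, and put $q=n-1$. On the lines through the origin of $E$ we use the metric $\delta$ given by the sine of the angle. Write $\lambda_V$ for the uniform law on the lines of a subspace $V$, and $\lambda=\lambda_E$. A ball of radius $t$ has $\lambda$-measure at most $Ct^q$.

Consider any channel with densities $p(w|\xi)$ from lines $\xi$ to outputs $w$. Put $p_V(w)=\int p(w|\xi)\,\lambda_V(d\xi)$ and $p=p_E$.

**Lemma 2.** *Let $1\le a_1\le a_2\le n$, $a_1+a_2>n$ and $0<\varepsilon<1$. Let $V_1,V_2$ be independent uniform subspaces of dimensions $a_1,a_2$, and let $W$ be the output for the input $X\sim\lambda_{V_1}$. Suppose that $B=I(X;W)$ is finite and that $G$ is a set of outputs with $\Pr\{W\notin G\}\le\varepsilon/16$. Then, with probability at least $c$,*

$$\int_G\min(p_{V_1},p_{V_2})\ \ge\ c\,e^{-I(V_1;W)-4\varepsilon B},\tag{10}$$

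*where $c>0$ depends only on $n$ and $\varepsilon$.*

*Proof.* All constants depend only on $n$ and $\varepsilon$. For a probability density $\varphi$ with respect to a probability measure, we use the elementary bound

$$\int\varphi\,[\log\varphi]^+\le\int\varphi\log\varphi+1.\tag{11}$$

*Step 1: refining the output.* Set $\eta=\varepsilon/16$, $\gamma=\eta^2$ and $\Theta=e^{(B+1)/\eta}$. The marginal law of $X$ is $\lambda$, and its posterior density is $\varphi_w(\xi)=p(w|\xi)/p(w)$. By (11) and Markov's inequality, $\Pr\{\varphi_W(X)>\Theta\}\le\eta$.

For each $w$ we remove disjoint pieces from $\{\varphi_w\le\Theta\}$, one at a time. Let $\nu$ be the posterior restricted to the part that remains. Stop if its mass is at most $\eta$. Otherwise let

$$s^*=\sup_{\xi,\ 0<t\le1}t^{-\gamma}\,\nu(\mathrm{Ball}(\xi,t))\in(\eta,\infty),$$

where balls are closed. Choose a ball, of radius $\rho\le1$, with $\nu$-mass $m\ge s^*\rho^\gamma/2$. Taking the first such ball in a fixed countable dense family makes the choice measurable. The next piece is the remaining part of this ball.

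We have $\eta\rho^\gamma/2\le m\le C\Theta\rho$. Hence $\rho\ge c\,\Theta^{-2}$ and $m\ge c\,\Theta^{-2\gamma}\ge c'e^{-2\eta B}$. There are thus at most $Ce^{2\eta B}$ pieces.

Let $J$ be the index of the piece containing $X$, with $J=0$ if there is none, and put $Z=(W,J)$. Then

$$\Pr\{J=0\}\le2\eta,\qquad I':=I(V_1;Z)\le I(V_1;W)+2\eta B+C.\tag{12}$$

We write $p(z)$ and $p_V(z)$ for the refined channel, and $\pi_z$ for the posterior density of $X$ given $z$. If $z=(w,j)$ with $j\ge1$, then $\pi_z$ vanishes outside a ball of radius $\rho_z$. The choice of that ball gives

$$\int_{\mathrm{Ball}(\xi,t)}\pi_z\,d\lambda\ \le\ \omega_z(t):=\min\{1,2(t/\rho_z)^\gamma\}\quad\text{for all }\xi\text{ and }t>0.\tag{13}$$

*Step 2: first moment.* Put

$$\Lambda_i(z)=\frac{p_{V_i}(z)}{p(z)}=\int\pi_z\,d\lambda_{V_i}.$$

As a function of $V_i$, this is the density of the subspace obtained by drawing a line from $\pi_z$ and then a uniform $a_i$-dimensional subspace containing it. Let $Q_z$ be the product of these two laws.

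Let $D_i(z)=\mathbb E[\Lambda_i(z)\log\Lambda_i(z)]$ be the relative entropy of the $i$-th law from the uniform law. Enlarging a subspace uniformly at random maps the first law to the second and preserves uniformity. By data processing, $D_2(z)\le D_1(z)$. Also $\int p(z)D_1(z)\,dz=I'$.

Define

$$A=\{z=(w,j):\ w\in G,\ j\ge1,\ D_1(z)+1\le(1+\varepsilon)(I'+1)\}$$

and $T=\exp\big((1+\varepsilon)^2(I'+1)\big)$. Markov's inequality gives $\Pr\{Z\in A\}\ge\varepsilon/2-3\eta\ge\varepsilon/4$. For $z\in A$, (11) and Markov's inequality give $Q_z\{\Lambda_i(z)\le T\}\ge\varepsilon/2$. By independence, both bounds hold with $Q_z$-probability at least $\varepsilon^2/4$.

Call the dimensions *critical* if $a_1+a_2=n+1$ and $a_2<n$. In that case let $\Gamma$ be the event that the second smallest principal angle between $V_1$ and $V_2$ has sine greater than $\kappa$, where $\kappa>0$ is chosen as follows.

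For any two lines, independent uniform subspaces containing them almost surely span $E$, so this angle is almost surely positive. The probability of the open event $\Gamma$ is lower semicontinuous in the two lines and increases to 1 as $\kappa\downarrow0$. By compactness, some $\kappa=\kappa(n,\varepsilon)$ makes it at least $1-\varepsilon^2/8$ for all pairs of lines. Thus $Q_z(\Gamma)\ge1-\varepsilon^2/8$ for every $z$. In the noncritical cases, let $\Gamma$ be the sure event.

Now set

$$Y=\mathbf 1_\Gamma\int_Ap(z)\Lambda_1(z)\Lambda_2(z)\,\mathbf 1\{\Lambda_1(z)\le T,\ \Lambda_2(z)\le T\}\,dz.$$

On the indicated set, $\min(\Lambda_1,\Lambda_2)\ge\Lambda_1\Lambda_2/T$. Summing out $j$ can only increase the overlap. Therefore

$$\int_G\min(p_{V_1},p_{V_2})\ge\frac YT,\qquad \mathbb EY\ge\frac\varepsilon4\cdot\frac{\varepsilon^2}8.\tag{14}$$

*Step 3: second moment.* We show that $\mathbb EY^2\le C$. If $a_2=n$, then $\Lambda_2=1$ and $Y\le1$. Otherwise $2\le a_1\le a_2<n$. Put $k_i=n-a_i$, so that $k_i<q$.

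The angle between two independent uniform lines in dimension $a$ has density proportional to $\sin^{a-2}$. By rotation invariance, two lines drawn independently from $\lambda_{V_i}$ therefore have, after averaging over $V_i$, joint density $C\delta^{-k_i}$ with respect to $\lambda\otimes\lambda$.

Expand $Y^2$ as an integral over $z,z'\in A$ and drop the restrictions involving $T$. At the cost of a factor 2, assume $\rho_{z'}\le\rho_z$. Write

$$\Lambda_i(z)\Lambda_i(z')=\iint\pi_z(\xi_i)\,\pi_{z'}(\xi_i')\,\lambda_{V_i}(d\xi_i)\,\lambda_{V_i}(d\xi_i').$$

The product over $i=1,2$ involves only lines with $\delta(\xi_1,\xi_2)\le2\rho_z$ and $\delta(\xi_1',\xi_2')\le2\rho_z$.

In the critical case, on $\Gamma$, the intersection $\ell=V_1\cap V_2$ is a line and $\delta(\xi_i,\ell)\le\delta(\xi_1,\xi_2)/\kappa$. The same holds for the primed lines. Consequently $\delta(\xi_i,\xi_i')\le R_z:=4\rho_z/\kappa$. In the noncritical case this holds with $R_z:=1$.

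Insert these two distance restrictions, drop $\mathbf 1_\Gamma$, and use the independence of $V_1$ and $V_2$. This gives

$$\mathbb EY^2\le C\int_Ap(z)\int p(z')\,\mathcal E_{k_1}\mathcal E_{k_2}\,dz'\,dz,\tag{15}$$

where

$$\mathcal E_k=\iint_{\delta(\xi,\xi')\le R_z}\frac{\pi_z(\xi)\pi_{z'}(\xi')}{\delta(\xi,\xi')^k}\,\lambda(d\xi)\lambda(d\xi')\le C\sum_tt^{-k}h_t.$$

Here $t$ runs over $R_z,R_z/2,R_z/4,\dots$, and $h_t$ is the probability that independent lines from $\pi_z$ and $\pi_{z'}$ are within distance $t$.

By (13), $h_t\le\omega_z(t)$. Since the posteriors average to $\lambda$, we also have $\int p(z')h_s\,dz'\le Cs^q$. Use the first bound at the larger scale and the second at the smaller scale. The inner integral in (15) is then at most

$$C\sum_t\omega_z(t)\sum_{s\le t}s^q\big(s^{-k_1}t^{-k_2}+s^{-k_2}t^{-k_1}\big)\ \le\ C\sum_t\omega_z(t)\,t^{a_1+a_2-n-1}.$$

In the noncritical case the exponent is at least 1 and $t\le1$, so the sum is bounded. In the critical case the sum is at most $2\sum_t(t/\rho_z)^\gamma$ over dyadic $t\le4\rho_z/\kappa$, which is also bounded. Thus $\mathbb EY^2\le C$.

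*Step 4: conclusion.* The Paley–Zygmund inequality gives

$$\Pr\{Y\ge\tfrac12\mathbb EY\}\ge\frac{(\mathbb EY)^2}{4\,\mathbb EY^2}\ge c.$$

By (12) and $I(V_1;W)\le B$, we have $\log T\le I(V_1;W)+4\varepsilon B+C$. Now (10) follows from (14). ∎

## Appendix C: The Converse

Fix a universal scheme that attains $d(\cdot)$, write $f=f_\sigma$, and fix $0<\varepsilon<1$. Constants may depend on $M$, $N$, $\varepsilon$ and the bounds in (2), but not on $\sigma$.

*Step 1: a channel on lines.* We define a channel from the lines $X$ of $\mathbb R^{\bar N}$, and associate a Gaussian class with each subspace $V$.

For Theorem 1, let $\bar N=N$. Given $X$, draw $\mathbf x\in X$ with a random sign and with norm uniform on $[1,2]$. Output $W=f(\mathbf x)+\mathbf n$. The class associated with $V$ is the standard Gaussian on $V$.

For Theorem 2, let $\bar N=N+1$. If $X$ is spanned by $(1,\mathbf x)$ with $\|\mathbf x\|\le R$, output $W=f(\mathbf x)+\mathbf n$. Otherwise output an erasure symbol. Choose $R$ so that a uniform line is erased with probability at most $\varepsilon^2/64$. The class associated with $V$ is the standard Gaussian on $F(V)=\{\mathbf x:(1,\mathbf x)\in V\}$, centered at the point $\boldsymbol\mu$ of $F(V)$ nearest the origin.

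In both cases let $G=\mathbb R^M$. Uniformly in $V$, $f$ and $\sigma$,

$$p(\mathbf y\mid\text{class of }V)\ge c\,p_V(\mathbf y)\quad\text{for }\mathbf y\in G.\tag{16}$$

In the first case this holds because the density of the norm of a standard Gaussian vector is bounded below on $[1,2]$. In the second, put $a=\dim V$ and $h^2=1+\|\boldsymbol\mu\|^2$. The law $\lambda_V$ induces on $F(V)$ the density

$$c_a\,h\,(h^2+\|\mathbf x-\boldsymbol\mu\|^2)^{-a/2}\le c_a,$$

while the Gaussian density is at least $(2\pi)^{-N/2}e^{-R^2/2}$ wherever $\|\mathbf x\|\le R$.

For uniform $X$, condition (2) and the capacity formula for the Gaussian channel give

$$I(X;W|f)\le M\log(1/\sigma)+C.\tag{17}$$

The erasure indicator contributes at most $\log2$.

*Step 2: extracting a profile.* Generate $X$ as the intersection of independent uniform hyperplanes $H_1,\dots,H_{\bar N-1}$, and put

$$\iota_j=I(H_j;W\mid H_1,\dots,H_{j-1},f).$$

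By independence and exchangeability of the hyperplanes,

$$\iota_{j+1}=I(H_{j+1};W,H_1,\dots,H_j|f)\ge I(H_{j+1};W,H_2,\dots,H_j|f)=\iota_j.$$

Thus $\beta_t:=\iota_{\bar N-t}$ is nonnegative and nonincreasing for $1\le t\le\bar N-1$. By the chain rule, $\sum_t\beta_t=I(X;W|f)$.

Let $U_a=H_1\cap\dots\cap H_{\bar N-a}$, which has dimension $a$. Given these hyperplanes, $X$ has law $\lambda_{U_a}$. Hence $I(U_a;W|f)=\sum_{t\ge a}\beta_t$. For $a<n$, the sequence $U_n,U_a,W$ is a Markov chain given $f$, so

$$I(U_a;W\mid U_n,f)=\sum_{t=a}^{n-1}\beta_t.\tag{18}$$

By (17), there is a sequence $\sigma_k\to0$ along which $\beta_t/\log(1/\sigma)$ converges for every $t$ to a profile $b^{(\varepsilon)}$ of length $\bar N-1$. This profile does not depend on the type.

*Step 3: a random source of each type.* Fix $\tau$. Let $(a_1,a_2,n)=(r_1,r_2,r_{12})$ for Theorem 1, and $(a_1,a_2,n)=(r_1+1,r_2+1,r_{12}+1)$ for Theorem 2. In both cases $a_1+a_2>n$ and $n\ge2$.

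Draw a uniform $n$-dimensional subspace $U\subseteq\mathbb R^{\bar N}$, and then independent uniform subspaces $V_1,V_2\subseteq U$ of dimensions $a_1,a_2$. Give the two associated classes equal priors. This source has type $\tau$ almost surely. Indeed, $V_1+V_2=U$ almost surely. For Theorem 2, the nonzero subspace $V_1\cap V_2$ is uniformly distributed, so it almost surely contains a vector $(1,\mathbf x)$ and the supports meet.

Condition on $(f,U)$, and let $\Xi$ be the resulting value of $I(V_1;W)+4\varepsilon I(X;W)$. The pair $(U,V_1)$ has the law of $(U_n,U_{a_1})$, and $I(X;W|U,f)\le I(X;W|f)$. So (17) and (18) give

$$\mathbb E\,\Xi\le\sum_{t=a_1}^{n-1}\beta_t+4\varepsilon M\log(1/\sigma)+C.$$

By Markov's inequality, $\Xi\le(1+\varepsilon)\mathbb E\,\Xi$ with probability at least $\varepsilon/2$. Likewise, the erasure probability given $U$ exceeds $\varepsilon/16$ with probability at most $\varepsilon/4$. On an event of probability at least $\varepsilon/4$ we can therefore apply Lemma 2 in $E=U$ with this bound on $\Xi$. Together with (16), it shows that

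$$P_{err}\ge c\exp\Big(-(1+\varepsilon)\Big[\sum_{t=a_1}^{n-1}\beta_t+4\varepsilon M\log(1/\sigma)\Big]\Big)\tag{19}$$

with probability at least $c$ over $f$ and the source.

*Step 4: passing to the limit.* By dominated convergence, (3) remains true with $d=d(\tau)$ when the probability is also taken over this random source. Comparing with (19) along $\sigma_k$ yields

$$2d(\tau)\le(1+\varepsilon)\Big[\sum_{t=a_1}^{n-1}b^{(\varepsilon)}_t+4\varepsilon M\Big]\quad\text{for every }\tau.$$

The set of profiles is compact. Any limit point of $b^{(\varepsilon)}$ as $\varepsilon\to0$ therefore satisfies (7) in the first case and (9) in the second. ∎
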